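\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand\R{{\mathbb R}}
\newcommand\E{{\mathbb E}}
\newcommand\dd{\,\mathrm d}
\newcommand\hV{\widehat V}
\newcommand\cA{{\mathcal A}}
\newcommand\cO{{\mathcal O}}
\newcommand\cS{{\mathcal S}}
\newcommand\cR{{\mathcal R}}
\newcommand\cU{{\mathcal U}}
\newcommand\co{\operatorname{co}}
\newcommand\one{\mathbf 1}

\begin{document}

\title[The level-set formula for hydroelectric storage]{The level-set formula for hydroelectric storage: an exactness criterion without convexity and a sharp error bound for two dams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Picarelli and Vargiolu recover the value of a state constrained two-dam problem from the zero level set of an unconstrained one, assuming nonnegative prices and concave production. We determine when this formula survives without convexity, controllability or existence of optimal controls. For deterministic storage dynamics independent of the levels, polyhedral constraints and any compact control set, we give a necessary and sufficient condition for it to hold for all rewards, and a corrected formula that always holds. For two dams we compute the exact error of the original formula, which can be positive under negative prices. For linear dynamics with bounded random inflows and convex constraints, we prove the formula under strict feasibility. Finally, for two dams with deterministic inflows and the usual piecewise linear production function, we prove a square-root error bound at every feasible point and show that the exponent is optimal.
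\end{abstract}

\maketitle

\section{Introduction}

A pumped hydroelectric plant earns money by moving water between reservoirs as the electricity price changes. Since the reservoirs are finite, its management is a stochastic control problem with state constraints. The classical Hamilton--Jacobi--Bellman theory for such problems \cite{S86,K94,BN12} requires that the state can be pushed inwards from the boundary. This fails when a flood exceeds the capacity of the turbines.

The level-set approach avoids this requirement. It represents the constrained value $V$ as
\begin{equation}\label{eq:LS}
V(t,x,y)=\sup\{z: W(t,x,y,z)=0\},
\end{equation}
where $W$ is the value of an unconstrained problem; see \cite{ABZ13} for deterministic systems. For controlled diffusions, Bokanowski, Picarelli and Zidani \cite{BPZ16} prove \eqref{eq:LS} assuming that the auxiliary problem has optimal controls. Picarelli and Vargiolu \cite[Theorem 5.1]{PV} prove it for two dams by Mazur's theorem. They use a convex control set, nonnegative prices and a concave production function independent of the water levels. Germain, Pham and Warin \cite{GPW} treat mean-field dynamics, obtaining two-sided bounds in general and equality for linear-convex models. The existence assumption is still reported as an obstacle in \cite[Section 4]{HJV}. Hydroelectric problems, however, are often not convex: production depends on the head, some machines are either on or off, and prices can be negative.

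In this paper we strengthen \cite[Theorem 5.1]{PV} in four ways. The storage dynamics are deterministic, except in (c).
\begin{itemize}
\item[(a)] For nonlinear dynamics and any closed constraint set, \eqref{eq:LS} holds under Filippov's convexity condition on the control alone (Theorem \ref{teo:fil}).
\item[(b)] For dynamics independent of the levels and polyhedral constraints, we drop convexity of the control set and of the reward altogether. A deterministic condition is necessary and sufficient for \eqref{eq:LS} to hold for all rewards. One extra penalty, depending on the initial time and levels, makes the formula exact in every case (Theorem \ref{teo:main}). For two dams we compute the error in \eqref{eq:LS} (Theorem \ref{teo:gap}). With negative prices it can happen that no continuous function $W$ satisfies \eqref{eq:LS}.
\item[(c)] For linear dynamics with bounded random inflows and convex constraints, \eqref{eq:LS} holds for all rewards under strict feasibility (Theorem \ref{teo:random}).
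\item[(d)] For the two-dam model of \cite{PV}, with its piecewise linear production function and prices of either sign, $z$ exceeds the right-hand side of \eqref{eq:LS} by at most $W+C(1+|x|)\sqrt W$. The constant is uniform over the feasible region and the exponent is optimal (Theorem \ref{teo:rate}).
\end{itemize}
Throughout, the price is not controlled and the constrained state has no Brownian part. Our results therefore do not contain those of \cite{BPZ16,GPW} on general controlled diffusions.

The proofs build on several known ideas. Relaxed controls and their compactness are classical \cite{W72,ENJ87}. Approximation of weak controls by adapted ones is studied in \cite{BL18}; we use a short delay of the noise so that the constraint is preserved exactly. Versions of Lyapunov's theorem with one pointwise linear constraint appear in \cite{AC94,CCO16}, and Lemma \ref{lem:lyap} is a counterpart for several constraints. The extra penalty is in the spirit of facial reduction \cite{BW81}. The error bound uses Moreau's sweeping process \cite{M77}.

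Section \ref{sec:problem} sets up the problem. Section \ref{sec:relax} identifies the quantity that the level set computes, and Section \ref{sec:main} compares it with $V$. Networks, random inflows and stability are treated in Sections \ref{sec:net}, \ref{sec:random} and \ref{sec:rate}.

\section{Formulation of the problem and standing assumptions}\label{sec:problem}

Fix $t\in[0,T)$ and $(x,y)\in\R^d\times\R^n$; we usually omit these arguments. Let $B$ be a Brownian motion on $[t,T]$ with $B_t=0$ and completed filtration $(\mathcal F_s)$. Let $\cU$ be the set of progressively measurable processes with values in $U$. Prices and levels follow
\begin{align*}
\mathrm dX_s&=b(s,X_s)\dd s+\sigma(s,X_s)\dd B_s, & X_t&=x,\\
\mathrm dY^u_s&=f(s,Y^u_s,u_s)\dd s, & Y^u_t&=y.
\end{align*}
We assume:
\begin{itemize}
\item[\bf(H1)] $b,\sigma$ are Borel, and are Lipschitz with linear growth in $x$, uniformly in $s$.
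\item[\bf(H2)] $U$ is a nonempty compact subset of a Euclidean space and $K\subset\R^n$ is nonempty and closed. The map $f$ is Borel, bounded by $M$, continuous in $u$ and uniformly Lipschitz in $y$.
\end{itemize}
A function is called Carath\'eodory if it is Borel in $s$ and continuous in its other variables. A \emph{reward} is a pair formed by a Carath\'eodory function $L(s,x,y,u)$ and a continuous function $g(x,y)$, both of polynomial growth in $(x,y)$, uniformly in $(s,u)$. With $d_K$ the distance to $K$, set
\[
J(u):=\E\Big[\int_t^T L(s,X_s,Y^u_s,u_s)\dd s+g(X_T,Y^u_T)\Big],\qquad
P(u):=\E\int_t^T d_K(Y^u_s)\dd s .
\]
A control is \emph{admissible} if a.s.\ $Y^u_s\in K$ for all $s$. The value $V$ is the supremum of $J$ over admissible controls, with $\sup\emptyset=-\infty$. The level-set function is
\begin{equation}\label{eq:W}
W(z):=\inf_{u\in\cU,\ \alpha}\E\Big[\big(Z_T-g(X_T,Y^u_T)\big)^++\int_t^Td_K(Y^u_s)\dd s\Big],
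\end{equation}
where $\alpha$ ranges over square integrable progressively measurable processes and
\[
Z_T:=z-\int_t^TL(s,X_s,Y^u_s,u_s)\dd s+\int_t^T\alpha_s\dd B_s .
\]
We put $\hV:=\sup\{z\in\R:W(z)=0\}$, so that \eqref{eq:LS} reads $V=\hV$.

\begin{lem}\label{lem:W}
One has $W(z)=\inf_{u\in\cU}\{(z-J(u))^++P(u)\}$.
\end{lem}
\begin{proof}
The variable $Z_T-g(X_T,Y^u_T)$ has mean $z-J(u)$, so Jensen's inequality gives ``$\ge$''. By the martingale representation theorem, some $\alpha$ makes this variable constant, which gives ``$\le$''.
\end{proof}

Hence $W$ is nondecreasing and $1$-Lipschitz in $z$, and $V\le\hV$. Moreover $W(z)=0$ if and only if there are $u^k\in\cU$ with
\begin{equation}\label{eq:seq}
P(u^k)\to0,\qquad \liminf_k J(u^k)\ge z .
\end{equation}
If $y\in K$, the function $s\mapsto d_K(Y^u_s)$ is $M$-Lipschitz and vanishes at $t$. Therefore
\begin{equation}\label{eq:sup}
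\E\big[\max_s d_K(Y^u_s)^2\big]\le 2M\,P(u).
\end{equation}

The \emph{two-dam model} of \cite{PV} is
\begin{gather*}
f=(\beta_1(s)-u_1,\ \beta_2(s)+u_1-u_2),\\
U=[-\underline u_1,\bar u_1]\times[0,\bar u_2],\qquad K=[0,\bar y_1]\times[0,\bar y_2],
\end{gather*}
where the five constants are positive and $\beta_1,\beta_2$ are positive bounded Borel functions. Its \emph{standard reward}, with $d=1$ and $\gamma>1$, is
\[
L=x\,(u_2+c(u_1)),\qquad c(v)=\min(v,\gamma v),\qquad g=0 .
\]

\begin{rem}
In \cite{PV} the term $\bar\kappa x$, with $\bar\kappa=\max_U(u_2+c(u_1))$, is subtracted from $L$. By Lemma \ref{lem:W} this only shifts $z$ by $G=\bar\kappa\,\E\int_t^TX_s\dd s$, and $J\le G$ when $X\ge0$. Thus \cite[Theorem 5.1]{PV} states that $V=\hV$ in the two-dam model when $X\ge0$, for the above $c$ or another concave one.
\end{rem}

\section{The level set and the relaxed problem}\label{sec:relax}

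We recall some standard facts \cite{W72,ENJ87}. Let $\cR$ be the set of measures $\mu=\mu_s(\mathrm du)\dd s$ on $[t,T]\times U$, where each $\mu_s$ is a probability. It is compact and metrizable for weak convergence. An \emph{ordinary} control $v$ is identified with $\delta_{v_s}\dd s$. Integrals of bounded Carath\'eodory functions are continuous on $\cR$.

Averaging $f$ and $L$ against $\mu_s$ defines a trajectory $Y^\mu$ and a total reward $\Gamma(\mathbf x,\mu)$ along a price path $\mathbf x$. Both depend continuously on their arguments, paths being given the uniform norm, and $|\Gamma|$ is bounded by a polynomial in $\|\mathbf x\|_\infty$.

A random element $\mu$ of $\cR$ is \emph{adapted} if its restriction to $[t,s]$ is $\mathcal F_s$-measurable for each $s$. It then has a progressively measurable kernel, and we set $J(\mu)=\E\,\Gamma(X,\mu)$. Every progressively measurable $\co U$-valued process is the barycenter of such a kernel.

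By the chattering lemma, an adapted $\mu$ is the limit in $\cR$ of controls $u^k\in\cU$, uniformly in $\omega$. Indeed, partition $U$ into small cells. On each interval of a fine time grid, use a point of each cell for a time equal to the mass that $\mu$ gave to that cell on the preceding interval.

We call $\mu$ \emph{scheduled} if, for some grid $t=t_0<\dots<t_N=T$, its restriction to each $[t_j,t_{j+1}]$ is $\mathcal F_{t_j}$-measurable. For a bounded Carath\'eodory function $\pi(s,u)\ge0$, define $W^\pi$ and $\hV^\pi$ by adding $\pi(s,u_s)$ to $d_K(Y^u_s)$ in \eqref{eq:W}. Lemma \ref{lem:W} and \eqref{eq:seq} hold with the same change in $P$. Put
\[
\cA:=\{\mu\in\cR:Y^\mu_s\in K\ \text{for all } s\},\qquad
\cA^\pi:=\Big\{\mu\in\cA:\int\pi\dd\mu=0\Big\}.
\]

\begin{prop}\label{prop:relax}
Under (H1)--(H2), for every reward,
\[
\hV^\pi=\sup\{J(\mu):\mu\text{ adapted},\ \mu\in\cA^\pi\text{ a.s.}\},
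\]
and the supremum may be restricted to scheduled $\mu$.
\end{prop}

\begin{proof}
The pathwise penalty $\int d_K(Y^\mu_s)\dd s+\int\pi\dd\mu$ is continuous on $\cR$, with zero set $\cA^\pi$. The chattering lemma and \eqref{eq:seq} therefore give ``$\ge$''.

Conversely, let $W^\pi(z)=0$ and take $u^k$ as in \eqref{eq:seq}. Write $X=\Phi(B)$ with $\Phi$ Borel. The laws of $(B,X,u^k)$ are tight; let $(\tilde B,\tilde X,\tilde\mu)$ be a limit in law along a subsequence. Then $\tilde X=\Phi(\tilde B)$ and $\tilde\mu\in\cA^\pi$ a.s., and $\E\,\Gamma(\tilde X,\tilde\mu)\ge z$ by uniform integrability. Independence passes to weak limits, so the restriction of $(\tilde B,\tilde\mu)$ to $[t,s]$ is independent of the increments of $\tilde B$ after $s$.

Take a uniform grid of mesh $h$, and let $\tilde\mu^j$ be the restriction of $\tilde\mu$ to $[t_j,t_{j+1}]$. By this independence, the conditional law of $\tilde\mu^j$ given $(\tilde B,\tilde\mu^0,\dots,\tilde\mu^{j-1})$ involves $\tilde B$ only up to time $t_{j+1}$. It is thus the image of the uniform law on $[0,1]$ under
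\[
\phi_j\big(\tilde B|_{[t,t_{j+1}]},\tilde\mu^0,\dots,\tilde\mu^{j-1},\,\cdot\,\big)
\]
for some Borel map $\phi_j$.

On a product extension of the original space, take a Brownian motion $B'$ with $B'_t=0$ and uniform variables $\zeta_j$, independent of each other and of $B$. Define the Brownian motion
\[
B^h_s:=B'_{s\wedge t_1}+B_{(s-h)\vee t}.
\]
Build $\mu^h$ block by block, applying $\phi_j$ to $B^h$, the previous blocks and $\zeta_j$. Then $(B^h,\mu^h)$ has the law of $(\tilde B,\tilde\mu)$, and block $j$ involves $B$ only up to time $t_j$.

As $h\to0$, $B^h\to B$ uniformly. These processes all have the same law, so Lusin's theorem gives $\Phi(B^h)\to X$ in probability. Compactness of $\cR$ and uniform integrability yield
\[
\E\sup_{\mu\in\cR}|\Gamma(\Phi(B^h),\mu)-\Gamma(X,\mu)|\to0 .
\]
Hence $\liminf_{h\to0}\E\,\Gamma(X,\mu^h)\ge z$. By Fubini's theorem we can freeze $(B',\zeta)$ at a value for which $\mu^h\in\cA^\pi$ a.s.\ and the expected reward is at least $\E\,\Gamma(X,\mu^h)$. The frozen control is scheduled.
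\end{proof}

\begin{theo}\label{teo:fil}
Assume (H1)--(H2), and suppose that for all $(s,x,y)$ the set
\[
\{(f(s,y,u),r):u\in U,\ r\le L(s,x,y,u)\}
\]
is convex. Then $V=\hV$.
\end{theo}

\begin{proof}
Let $\mu$ be adapted with values in $\cA$. The set above, taken at $(s,X_s,Y^\mu_s)$, is closed and convex, so it contains $\int(f,L)\dd\mu_s$. Filippov's measurable selection lemma \cite{W72,ENJ87} gives $u\in\cU$ with the same trajectory and $J(u)\ge J(\mu)$. Apply Proposition \ref{prop:relax} with $\pi=0$.
\end{proof}

For two dams this covers every reward that is concave in $u$, whatever its dependence on the levels. In particular it contains \cite[Theorem 5.1]{PV}.

\section{Treatment of the state constraints without convexity assumptions}\label{sec:main}

We now allow every reward and every compact $U$, and assume:
\begin{itemize}
\item[\bf(H3)] $f=f(s,u)$, and $K$ is defined by finitely many inequalities $a_i\cdot y\le\lambda_i$.
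\end{itemize}
Let $\cO$ be the set of ordinary controls in $\cA$. For $\cS=\cO$ or $\cS=\cA$, define
\begin{gather*}
F_i(\cS):=\{s\in[t,T]:a_i\cdot Y^\mu_s=\lambda_i\text{ for all }\mu\in\cS\},\\
\pi_\cS(s,u):=\sum_i\one_{F_i(\cS)}(s)\,|a_i\cdot f(s,u)| .
\end{gather*}
Thus $\pi_\cS$ charges the velocity normal to a face at those times when contact with that face is unavoidable. It depends on $(t,y)$, but not on the price or the reward.

\begin{lem}\label{lem:lyap}
Assume (H2)--(H3). Let $m_i\ge0$ be continuous on $[r,r']$, and let $\pi=\sum_i\one_{\{m_i=0\}}|a_i\cdot f|$. Let $\mu$ be a deterministic relaxed control on $[r,r']$ with $\int\pi\dd\mu=0$. Then every neighborhood of $\mu$ contains an ordinary control $v$ such that
\[
\Delta(s):=\int_r^s\Big(f(\tau,v_\tau)-\int_Uf(\tau,u)\mu_\tau(\mathrm du)\Big)\dd\tau
\]
satisfies $\Delta(r')=0$ and $|a_i\cdot\Delta|\le m_i$ on $[r,r']$ for all $i$.
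\end{lem}

\begin{proof}
We use the Lyapunov--Aumann theorem \cite{A65,W72} in the following form. For a Borel set $E$ and a bounded vector-valued Carath\'eodory function $\psi$, there is a Borel map $v:E\to U$ with
\begin{equation}\label{eq:lyap}
\int_E\psi(s,v_s)\dd s=\int_{E\times U}\psi\dd\mu .
\end{equation}
We may suppose that the neighborhood is defined by the integral of a continuous vector-valued function $\varphi$.

Up to a null set, $[r,r']$ is a disjoint union of compact sets $E_k$, $k\ge1$, on each of which $\{i:m_i(s)=0\}$ equals a fixed set $I_k$. Choose $\rho_k>0$ such that, for $i\notin I_k$, $m_i\ge\rho_k$ within distance $\rho_k$ of $E_k$. Divide $[r,r']$ into intervals of length $h_k\le\rho_k$ with $2Mh_k\max_i|a_i|\le2^{-k}\rho_k$. On the intersection of $E_k$ with each of these intervals, define $v$ by \eqref{eq:lyap} with $\psi=(f,\pi,\varphi)$. Then $v$ lies in the neighborhood, $\Delta(r')=0$ and $\pi(s,v_s)=0$ a.e.

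Let $\Delta_k$ be the contribution of $E_k$ to $\Delta$. If $i\in I_k$, then $a_i\cdot\Delta_k\equiv0$, because $\pi$ vanishes along both $v$ and $\mu$. Moreover, $\Delta_k$ vanishes outside the intervals that meet $E_k$, and $|\Delta_k|\le2Mh_k$. So $|a_i\cdot\Delta_k|\le2^{-k}m_i$ also for $i\notin I_k$. Summing over $k$ concludes the proof.
\end{proof}

\begin{theo}\label{teo:main}
Assume (H1)--(H3) and fix $(t,x,y)$.
\begin{itemize}
\item[(i)] For every reward, $V=\sup\{z:W^{\pi_\cO}(z)=0\}$.
\item[(ii)] The equality $V=\hV$ holds for every reward if and only if
\begin{equation}\label{eq:T}
\int\pi_\cA\dd\mu=0\qquad\text{for all }\mu\in\cA .
\end{equation}
\end{itemize}
\end{theo}

\begin{proof}
Let $\cS\in\{\cO,\cA\}$ and $\pi=\pi_\cS$. A Lipschitz function has zero derivative a.e.\ on any given level set. Since $\cO\subset\cS$, this shows that $\cO\subset\cA^\pi$. Almost every path of an admissible control lies in $\cO$, so $V\le\hV^\pi$. We claim that
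\begin{equation}\label{eq:claim}
\cS\subset\cA^\pi\quad\Longrightarrow\quad V=\hV^\pi .
\end{equation}

Suppose first that $\cS=\emptyset$, so that $F_i(\cS)=[t,T]$ for all $i$. If $\cA^\pi$ had an element, then $y\in K$, and \eqref{eq:lyap} would give an ordinary $v$ with $a_i\cdot f(s,v_s)=0$ a.e.\ for all $i$. This $v$ would lie in $\cO\subset\cS$. Hence $\cA^\pi=\emptyset$ and both values are $-\infty$.

Otherwise, take a dense sequence $(\nu^k)_{k\ge1}$ in $\cS$ and put $\nu=\sum_k2^{-k}\nu^k$. The map $\mu\mapsto Y^\mu$ is affine and continuous. Hence $\nu\in\cA^\pi$, and $m_i:=\lambda_i-a_i\cdot Y^\nu$ vanishes exactly on $F_i(\cS)$.

Let $\mu$ be scheduled with values in $\cA^\pi$, and let $\theta\in(0,1)$. The scheduled control $\mu^\theta=(1-\theta)\mu+\theta\nu$ takes values in $\cA^\pi$ and satisfies
\[
a_i\cdot Y^{\mu^\theta}\le\lambda_i-\theta m_i .
\]
Apply Lemma \ref{lem:lyap} to each block of $\mu^\theta$, with the functions $\theta m_i$ and a neighborhood of radius $\varepsilon$.

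This can be done measurably. The pairs formed by a relaxed and an ordinary control that satisfy the conclusion of the lemma make up a Borel set. By the Jankov--von Neumann theorem \cite[Theorem 18.1]{K95}, this set has a universally measurable selection over its first projection. As $\mathcal F_{t_j}$ is complete, the selected block $j$ is $\mathcal F_{t_j}$-measurable.

We obtain $v^\varepsilon\in\cU$. Its trajectory agrees with $Y^{\mu^\theta}$ at the grid times, and $|a_i\cdot(Y^{v^\varepsilon}-Y^{\mu^\theta})|\le\theta m_i$. So $v^\varepsilon$ is admissible. Letting $\varepsilon\to0$ and then $\theta\to0$, dominated convergence gives $V\ge J(\mu)$. Proposition \ref{prop:relax} now proves \eqref{eq:claim}.

Taking $\cS=\cO$ gives (i). If \eqref{eq:T} holds, take $\cS=\cA$. Then $\cA^\pi=\cA$, so $V=\hV^\pi=\hV$. If \eqref{eq:T} fails, consider the reward $L=\pi_\cA$, $g=0$. Every admissible control earns $0$, whereas $\hV>0$ by Proposition \ref{prop:relax}.
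\end{proof}

\section{Networks of reservoirs and the two-dam model}\label{sec:net}

A \emph{network} is a system with $f=\beta(s)+Au$ and $K=\prod_i[0,\bar y_i]$, where $\beta$ is bounded and Borel, $\bar y_i>0$, and $\co U$ is a box. Each column of $A$ has at most one entry $1$, at most one entry $-1$, and zeros elsewhere. It describes a channel between two reservoirs, or between a reservoir and the outside. The set $U$ may be finite, as for on/off machines.

Suppose $\cA\ne\emptyset$. Reservoir $i$ is \emph{pinned} at time $s$ if it is then full for all $\mu\in\cA$, or empty for all $\mu\in\cA$. Take a sequence $(u^k)_{k\ge1}$ that is $L^1$-dense among the barycenters of elements of $\cA$. Let $u^*=\sum_k2^{-k}u^k$, with trajectory $Y^*$. Then $i$ is pinned at $s$ exactly when $Y^*_{i,s}\in\{0,\bar y_i\}$.

A channel $e$ is \emph{free} at $s$ if $u^*_{e,s}$ is interior to the corresponding side of the box. If $e$ is not free, all the $u^k_{e,s}$ equal the same endpoint. Thus, for each $\mu\in\cA$ and a.e.\ $s$, the measure $\mu_s$ is carried by $\{u_e=u^*_{e,s}\}$ for all non-free $e$. Since $\dot Y^*_i=0$ a.e.\ where $i$ is pinned, we obtain for a.e.\ $s$:
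\begin{equation}\label{eq:nofree}
i\text{ is pinned and touches no free channel}\ \Longrightarrow\ f_i(s,\cdot)=0\quad\mu_s\text{-a.e.}
\end{equation}

\begin{lem}\label{lem:free}
For a.e.\ $s$, a free channel that touches a pinned reservoir joins two pinned reservoirs.
\end{lem}

\begin{proof}
Otherwise there is a set $E$ of positive measure on which a fixed channel $e$ is free and one of its ends $i$ is pinned, say full. The other end is the outside or a reservoir $j$ that is not pinned on $E$. Shrinking $E$, we may assume that $u^*_e$ stays away from its bounds on $E$. We may also assume that $E$ lies in a compact interval on which $Y^*_i>0$ and, if $j$ exists, $0<Y^*_j<\bar y_j$.

Split $E$ into an earlier and a later part of equal measure. Change $u^*_e$ by a small constant on each part, so as to take water out of $i$ on the first and return it on the second. The new trajectory stays in $K$, and $i$ is not full at a.e.\ time of $E$. This is a contradiction. The case of an empty reservoir is symmetric.
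\end{proof}

For a set $S$ of reservoirs, let $\Theta_S$ be the finite set of values of $-\sum_{i\in S}(Au)_i$ at the vertices $u$ of $\co U$.

\begin{cor}\label{cor:net}
Assume (H1). In a network, suppose that $\{s:\sum_{i\in S}\beta_i(s)\in\Theta_S\}$ is a null set for every connected set $S$ of at least two reservoirs. Then $V=\hV$ at every point and for every reward. In particular this always holds for a single reservoir.
\end{cor}

\begin{proof}
We check \eqref{eq:T}, and may assume $\cA\neq\emptyset$. Discard the null sets above. Suppose that at time $s$ a free channel touches a pinned reservoir, and let $S$ be the set of reservoirs linked to the latter by chains of free channels. By Lemma \ref{lem:free}, all of them are pinned, $|S|\ge2$, and no channel with exactly one end in $S$ is free. The internal channels cancel in the identity $\sum_{i\in S}\dot Y^*_{i,s}=0$, so $\sum_{i\in S}\beta_i(s)\in\Theta_S$. Such times form a null set, and \eqref{eq:nofree} gives \eqref{eq:T}.
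\end{proof}

For two dams the error can be computed in all cases. Let $L^{\rm c}$ be the concave envelope of $L$ in $u$. Its value at $u$ is the maximum of $\int L\dd\nu$ over probabilities $\nu$ on $U$ with barycenter $u$.

\begin{theo}\label{teo:gap}
Consider the two-dam model under (H1). If $\cA=\emptyset$, then $V=\hV=-\infty$. Otherwise let $\Lambda$ be the set of times at which both reservoirs are pinned. Then $\beta_1+\beta_2=\bar u_2$ a.e.\ on $\Lambda$, and for every reward
\begin{equation}\label{eq:gap}
\hV-V=\E\int_\Lambda(L^{\rm c}-L)\big(s,X_s,Y^*_s,(\beta_1(s),\bar u_2)\big)\dd s .
\end{equation}
For the standard reward,
\begin{equation}\label{eq:gap2}
\hV-V=\frac{(\gamma-1)\,\underline u_1}{\underline u_1+\bar u_1}\int_\Lambda(\bar u_1-\beta_1(s))\,\E[X_s^-]\dd s .
\end{equation}
\end{theo}

\begin{proof}
The first assertion follows from Proposition \ref{prop:relax}. Let $\cA\ne\emptyset$. Since $U$ is convex, $\cO$ and $\cA$ generate the same trajectories. Hence $V$ is finite and $\pi_\cO=\pi_\cA$.

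Almost everywhere on $\Lambda$, each $\mu\in\cA$ has barycenter $(\beta_1,\beta_1+\beta_2)$. The second channel leads outside, so by Lemma \ref{lem:free} it is not free there. As $\beta_1+\beta_2>0$, this sum equals $\bar u_2$.

Call $D$ the right-hand side of \eqref{eq:gap}. Given an admissible $u$, replace it on $\Lambda$ by a measurably chosen probability with the same barycenter that attains $L^{\rm c}$. The trajectory is unchanged and the reward increases by $D$. By Proposition \ref{prop:relax}, $\hV\ge V+D$.

Conversely, let $\mu$ be adapted with values in $\cA$. Replace it on $\Lambda$ by the Dirac mass at its barycenter, and call the result $\mu'$. Then $J(\mu')\ge J(\mu)-D$. Moreover $\int\pi_\cO\dd\mu'=0$: on $\Lambda$ the velocity is zero, and off $\Lambda$ we apply Lemma \ref{lem:free} and \eqref{eq:nofree}. Proposition \ref{prop:relax} and Theorem \ref{teo:main}(i) give $J(\mu')\le V$. Hence $\hV\le V+D$.

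For the standard reward, let $\ell$ be the affine function equal to $c$ at $-\underline u_1$ and $\bar u_1$. Then
\begin{equation}\label{eq:Lc}
L^{\rm c}=xu_2+x^+c(u_1)-x^-\ell(u_1),\qquad L^{\rm c}-L=x^-(c-\ell)(u_1).
\end{equation}
Evaluating $c-\ell$ at $\beta_1(s)>0$ gives \eqref{eq:gap2}.
\end{proof}

\begin{cor}\label{cor:nogo}
Take two dams with the standard reward and constant inflows such that $\beta_1<\bar u_1$ and $\beta_1+\beta_2=\bar u_2$. Let $X$ be a nondegenerate Ornstein--Uhlenbeck process. Then no continuous function of $(t,x,y,z)$ satisfies \eqref{eq:LS} for all $y\in K$.
\end{cor}

\begin{proof}
Fix $(t,x)$. The total amount of water cannot decrease. So from $\bar y=(\bar y_1,\bar y_2)$ we have $\Lambda=[t,T]$, and $\hV(\bar y)>V(\bar y)$ by \eqref{eq:gap2}. From an interior point $y$ the constant trajectory is admissible, so $\Lambda=\emptyset$ and
\[
V(y)=\hV(y)\ge\E\int_t^TL^{\rm c}(X_s,(\beta_1,\bar u_2))\dd s=\hV(\bar y).
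\]
A continuous function satisfying \eqref{eq:LS} would vanish at $(y,V(y))$. These values $V(y)$ are bounded, so letting $y\to\bar y$ would give a zero $(\bar y,z)$ with $z>V(\bar y)$.
\end{proof}

This explains why the correction in Theorem \ref{teo:main}(i) depends on the initial point.

\section{Random inflows}\label{sec:random}

In this section we replace (H2) by:
\begin{itemize}
\item[\bf(H2)'] $U$ is nonempty and compact, $K$ is nonempty, closed and convex, and $f=\beta_s+Au$. Here $A$ is any matrix and $\beta$ is a bounded progressively measurable process.
\end{itemize}
We still write $M$ for a bound on $|f|$. Lemma \ref{lem:W}, \eqref{eq:seq} and \eqref{eq:sup} remain valid. A \emph{convexified control} is a progressively measurable process with values in $\co U$.

\begin{theo}\label{teo:random}
Assume (H1) and (H2)'. Suppose that there are $\rho>0$ and a convexified control $u^0$ such that a.s.\ the closed ball of radius $\rho$ around $Y^{u^0}_s$ lies in $K$ for all $s$. Then $V=\hV$ for every reward.
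\end{theo}

\begin{proof}
Let $W(z)=0$ and take $u^k$ as in \eqref{eq:seq}. By \eqref{eq:sup}, $\varepsilon_k:=\max_sd_K(Y^{u^k}_s)\to0$ in $L^2$. Fix a time grid $(t_j)$ of mesh $h$ and a finite $h$-net of the ball of radius $MT$ around $y$.

For a point $p$ of the net, call $G\in\mathcal F_{t_j}$ \emph{safe} if some convexified control keeps the trajectory started from $(t_j,p)$ within distance $h$ of $K$, a.s.\ on $G$. By pasting controls, countable unions of safe events are safe. So there is a largest safe event $G_{j,p}$, up to null sets. We claim that
\[
E_k:=\{|Y^{u^k}_{t_j}-p|\le h\}\setminus G_{j,p}\qquad\text{satisfies}\qquad\mathbb P(E_k)\to0 .
\]

Any subsequence has a further one along which $(\one_{E_k},\one_{E_k}u^k|_{[t_j,T]},\varepsilon_k)$ converges weakly in $L^2$ to some $(q,m,0)$. By Mazur's theorem, suitable convex combinations $(q_l,m_l,\bar\varepsilon_l)$ converge to this limit almost everywhere. On $\{q_l>0\}$, the control $m_l/q_l$ is a convex combination of those $u^k$ for which $E_k$ occurs. Since $d_K$ is convex, its trajectory from $(t_j,p)$ stays within $h+\bar\varepsilon_l/q_l$ of $K$. In the limit, the control $m/q$ shows that $\{q>0\}\in\mathcal F_{t_j}$ is safe. But $q=0$ on $G_{j,p}$, so $q=0$ a.s. This proves the claim.

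Let $p_j$ be a nearest point of the net to $Y^{u^k}_{t_j}$, and call $j$ \emph{good} if $G_{j,p_j}$ occurs. The index $0$ is good, thanks to $u^0$. Follow $u^k$ until the first time $t_j<T$ with $j$ not good, if there is one. From then on, use the control associated with $G_{j-1,p_{j-1}}$.

Before the switch, the state is within $(2+M)h$ of $K$. Afterwards it differs from the safe trajectory by a constant vector of length at most $(1+2M)h$. We thus get an adapted relaxed control $\mu^k$ whose trajectory stays a.s.\ within $\delta:=(2+2M)h$ of $K$. By the claim, $\mu^k=u^k$ with probability tending to one. Hence $\liminf_kJ(\mu^k)\ge z$.

Let $\nu$ be an adapted relaxed control with barycenter $u^0$, and take $h$ so small that $\theta:=2\delta/\rho<1$. By convexity, $K$ contains the balls of radius $\delta$ around the trajectory of $(1-\theta)\mu^k+\theta\nu$. The difference of two trajectories does not involve $\beta$. So the chattering lemma approximates this trajectory uniformly in $(s,\omega)$, and the approximating controls are eventually admissible. Therefore
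\[
V\ge J((1-\theta)\mu^k+\theta\nu).
\]
For each $\omega$ the total reward is uniformly continuous on $\cR$, and it is dominated by an integrable variable. Hence the right-hand side differs from $J(\mu^k)$ by a quantity that tends to $0$ with $h$, uniformly in $k$. Letting $k\to\infty$ and then $h\to0$ gives $V\ge z$.
\end{proof}

\begin{cor}
Assume (H1) and (H2)', and fix $(t,x,y)$. Among the nonempty polyhedra $K_r=\{y':a_i\cdot y'\le\lambda_i+r\ \text{for all } i\}$, $r\in\R$, there is at most one for which $V\ne\hV$ for some reward.
\end{cor}

\begin{proof}
Let $r^*$ be the infimum of those $r$ for which a convexified control keeps the state in $K_r$ a.s. If $r>r^*$, Theorem \ref{teo:random} applies. If $\hV>-\infty$ for $K_r$, then $P(u^k)\to0$ for some sequence. Since $P$ is convex and $L^2$-continuous, a weak limit point is a convexified control with $P=0$, so $r\ge r^*$. Thus $V=\hV=-\infty$ for $r<r^*$.
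\end{proof}

\section{Stability of the reconstruction}\label{sec:rate}

In practice $W$ is known only approximately. One therefore needs to know how fast it grows away from its zero set.

\begin{theo}\label{teo:rate}
Consider the two-dam model with the standard reward, under (H1). There is a constant $C$, depending only on $T,M,\gamma,U,\bar y_2$ and the constants in (H1), with the following property. Whenever $V(t,x,y)>-\infty$,
\begin{equation}\label{eq:rate}
W(z)\le(z-\hV)^+\le W(z)+C(1+|x|)\sqrt{W(z)}\qquad\text{for all }z\in\R .
\end{equation}
Here $\hV=V$ if $X\ge0$, and in general $\hV-V$ is given by \eqref{eq:gap2}. The exponent $1/2$ cannot be increased.
\end{theo}

\begin{proof}
The first inequality holds because $W$ is $1$-Lipschitz and $W(\hV)=0$. By Lemma \ref{lem:W}, the second follows from
\begin{equation}\label{eq:key}
J(u)\le\hV+C(1+|x|)\sqrt{P(u)}\qquad\text{for all }u\in\cU .
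\end{equation}
To prove this we turn $u$ into an admissible control. Write $Y=Y^u$ and $\varepsilon=\max_sd_K(Y_s)$. Fix $N$ with $MT/N<\bar y_2/2$, and divide $[t,T]$ into $N$ equal \emph{cells}.

\medskip
\emph{Step 1: the lower reservoir.}
Its net outflow is $w=u_2-u_1\le\bar w:=\bar u_2+\underline u_1$. Define the Lipschitz function
\[
\hat y(s):=\bar y_2-\max_{r\in[s,T]}\int_s^r(\beta_2-\bar w).
\]
It satisfies $\hat y'\ge\beta_2-\bar w$ a.e., with equality a.e.\ on $\{\hat y<\bar y_2\}$. Since $Y_{2,r}\ge Y_{2,s}+\int_s^r(\beta_2-\bar w)$ for $r\ge s$, we have $-\varepsilon\le Y_2\le\hat y+\varepsilon$. In particular, every trajectory staying in $K$ has $0\le Y_2\le\hat y$. Such a trajectory exists, so $\hat y\ge0$ and $0\le y_2\le\hat y(t)$.

Apply Moreau's theorem \cite{M77} to the Lipschitz moving interval $[-Y_2,\hat y-Y_2]$. It gives a Lipschitz function $\xi$ with $\xi(t)=0$ and $\tilde Y:=Y_2+\xi\in[0,\hat y]$, such that a.e.
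\[
\xi'>0\ \Rightarrow\ \tilde Y=0,\qquad \xi'<0\ \Rightarrow\ \tilde Y=\hat y .
\]
This function is the limit of the scheme of successive projections, so it is adapted. It increases only where $\xi\le\varepsilon$ and decreases only where $\xi\ge-\varepsilon$. Hence $|\xi|\le\varepsilon$.

Put $\tilde w:=w-\xi'=\beta_2-\tilde Y'$. Almost everywhere on $\{\xi'>0\}$ we have $\tilde w=\beta_2\in[0,w]$. Almost everywhere on $\{\xi'<0\}$ we have $\tilde w=\beta_2-\hat y'\in[w,\bar w]$. Moving $u$ along the segment towards $(\bar u_1,0)$ or $(-\underline u_1,\bar u_2)$, respectively, we obtain $\tilde u\in\cU$ with
\[
\tilde u_2-\tilde u_1=\tilde w,\qquad |\tilde u_1-u_1|+|\tilde u_2-u_2|=|\xi'| .
\]

On each cell, $\xi$ has at most two intervals of monotonicity. Indeed, if $\tilde Y>0$ on the cell, then $\xi$ is nonincreasing. Otherwise $\tilde Y<\bar y_2$ on the cell, and $\xi$ is nondecreasing until $\hat y-\tilde Y$ first vanishes. Near any zero of this nonnegative function we have $\hat y<\bar y_2$, so its derivative is $\tilde w-\bar w\le0$. It therefore remains zero to the end of the cell, and there $\xi'=w-\bar w\le0$. Consequently
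\begin{equation}\label{eq:L1}
\int_t^T\big(|\tilde u_1-u_1|+|\tilde u_2-u_2|\big)\dd s\le4N\varepsilon .
\end{equation}
Under $\tilde u$, the upper level stays within $\varepsilon':=(4N+1)\varepsilon$ of $[0,\bar y_1]$.

\medskip
\emph{Step 2: a lattice of cumulative releases.}
The functions $H_i(s):=y_i+\int_t^s\beta_i$ are nondecreasing. Cumulative releases $R=(R_1,R_2)$ produce the levels $H_1-R_1$ and $H_2+R_1-R_2$. Call a Lipschitz function $R$ a \emph{path} if
\[
R'\in U\ \text{ a.e.},\qquad 0\le H_2+R_1-R_2\le\hat y .
\]
The set $U$ is a box, and the second condition bounds only the difference $R_1-R_2$. So paths are stable under componentwise maxima and minima, and under adding the same constant to both components.

Let $\mathcal G$ be the set of paths on $[t,T]$ with $R(t)=0$ and $H_1-\bar y_1\le R_1\le H_1$. These are exactly the primitives of deterministic admissible controls. As a nonempty compact lattice, $\mathcal G$ has a least element $\underline R$ and a greatest element $\overline R$.

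The process $Q:=\int_t^\cdot\tilde u$ is a path. By Step 1, both $(Q-\varepsilon')\vee\overline R$ and $(Q+\varepsilon')\wedge\underline R$ belong to $\mathcal G$. Hence
\begin{equation}\label{eq:tube}
\underline R-\varepsilon'\le Q\le\overline R+\varepsilon' .
\end{equation}

\medskip
\emph{Step 3: extensions with few changes of regime.}
Let $R$ be a path on $[t,r]$ with $\underline R\le R\le\overline R$. We show that it extends to an element of $\mathcal G$ whose first component has at most $2N$ intervals of monotonicity in $[r,T]$.

First extend $R$ as a path, by applying the construction of Step 1 to the zero control from time $r$. Then replace it by $(R\vee\underline R)\wedge\overline R\in\mathcal G$, which changes nothing on $[t,r]$. Finally, let $[r_0,r_1]$ be the intersection of a cell with $[r,T]$. If the lower level at $r_0$ is at least $\bar y_2/2$, replace $R_1(s)$ on this interval by
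\[
\max\Big(\min_{[r_0,s]}R_1,\ \min_{[s,r_1]}R_1\Big)\in[H_1(s)-\bar y_1,\ R_1(s)] .
\]
Otherwise replace it by
\[
\min\Big(\max_{[r_0,s]}R_1,\ \max_{[s,r_1]}R_1\Big)\in[R_1(s),\ H_1(s)] .
\]
Both inclusions hold because $H_1$ is nondecreasing. The new function has the same endpoint values and at most two intervals of monotonicity, and its derivative is a.e.\ $0$ or $R_1'$.

The upper level remains in $[0,\bar y_1]$. In the first case the lower level can only be reduced, and it stays above $\bar y_2/2-MT/N>0$. In the second it can only be raised, and it stays below $\bar y_2/2+MT/N<\bar y_2$. So the result is in $\mathcal G$, and in particular it lies between $\underline R$ and $\overline R$. All these operations are Borel functions of $(r,R(r))$.

\medskip
\emph{Step 4: an admissible control.}
Let $\varrho(s)$ be the distance, in the maximum norm, from $Q(s)$ to the box $[\underline R(s),\overline R(s)]$. It is continuous and adapted, $\varrho(t)=0$, and $\varrho\le\varepsilon'$ by \eqref{eq:tube}. Fix $\eta>0$ and set
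\[
\eta_j:=2^j\eta,\qquad\tau_0:=t,\qquad\tau_{j+1}:=\inf\{s:\varrho(s)\ge\eta_j\}\wedge T .
\]
If $j\ge1$ and $\tau_j<T$, then $\eta_{j-1}\le\varepsilon'$. So only boundedly many $\tau_j$ are less than $T$, and
\begin{equation}\label{eq:sum}
\sum_{j:\ \tau_j<T}\eta_j\le\eta+4\varepsilon' .
\end{equation}

We construct $R$ inductively, starting from $R(t)=0$. Let $R^j$ be the extension of $R|_{[t,\tau_j]}$ given by Step 3, which is $\mathcal F_{\tau_j}$-measurable. Put
\[
R:=\big(R^j\vee(Q-\eta_j)\big)\wedge(Q+\eta_j)\qquad\text{on }[\tau_j,\tau_{j+1}] .
\]
There is no jump at $\tau_j$, because each component of $R-Q$ is at most $\eta_j$ in absolute value there. By Step 2, $R$ is a path. It lies between $\underline R$ and $\overline R$, because $R^j$ does and $\varrho\le\eta_j$ on this interval. The induction can therefore continue. It yields an adapted $R$ with values in $\mathcal G$, so $v:=R'$ is an admissible control.

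\medskip
\emph{Step 5: comparison of the rewards.}
Let $\Delta:=Q-R$. On $[\tau_j,\tau_{j+1}]$, set $p=1$ on the intervals where $R^j_1$ is nondecreasing, and $p=\gamma$ on its other intervals of monotonicity. Then $c(a)\le pa$ for all $a$, with equality at $a=(R^j_1)'$. Since $v_1\in\{\tilde u_1,(R^j_1)'\}$ a.e., it follows that
\[
c(\tilde u_1)-c(v_1)\le p\,\Delta_1' .
\]
Let $D:=\int_t^\cdot p\dd\Delta_1$. On $[\tau_j,\tau_{j+1}]$, the process $p$ is piecewise constant with at most $2N$ pieces, and $|\Delta_1|,|\Delta_2|\le\eta_j$. By \eqref{eq:sum}, the adapted processes $\Delta_1,\Delta_2,D$ are all bounded in absolute value by $4N\gamma(\eta+4\varepsilon')$.

Let $J^{\rm c}$ be the functional associated with $L^{\rm c}$. By \eqref{eq:Lc},
\[
J^{\rm c}(\tilde u)-J^{\rm c}(v)\le\E\Big[\int_t^TX\dd\Delta_2+\int_t^TX^+\dd D-\ell'\int_t^TX^-\dd\Delta_1\Big].
\]
By (H1) and Tanaka's formula, each $S\in\{X,X^+,X^-\}$ is the sum of a square integrable martingale and a continuous process $S^{\rm fv}$ of finite variation. The $L^2$ norms of $\sup_s|S_s|$ and of the total variation of $S^{\rm fv}$ are at most $C(1+|x|)$. For $F\in\{\Delta_1,\Delta_2,D\}$, integration by parts gives
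\[
\Big|\E\int_t^TS\dd F\Big|=\Big|\E\Big[S_TF_T-\int_t^TF\dd S^{\rm fv}\Big]\Big|\le C(1+|x|)(\eta+\|\varepsilon\|_{L^2}).
\]
Together with \eqref{eq:L1} and the Cauchy--Schwarz inequality, this yields
\[
J(u)\le J^{\rm c}(u)\le J^{\rm c}(v)+C(1+|x|)(\eta+\|\varepsilon\|_{L^2}).
\]
Now $J^{\rm c}(v)$ is the reward of the relaxed control that splits $v_1$ between $-\underline u_1$ and $\bar u_1$ whenever $X<0$. Hence $J^{\rm c}(v)\le\hV$ by Proposition \ref{prop:relax}. Letting $\eta\to0$ and using \eqref{eq:sup}, we obtain \eqref{eq:key}.

\medskip
\emph{Step 6: optimality of the exponent.}
Let $X$ be a driftless geometric Brownian motion with $x>0$, and let $y=0$. Take constant inflows with $\beta_1<\bar u_1$ and $a:=\bar u_2-\beta_1-\beta_2>0$. Every admissible control satisfies
\[
J(u)\le\E\Big[X_T\int_t^T(u_1+u_2)\dd s\Big]\le x(2\beta_1+\beta_2)(T-t),
\]
with equality for $u=(\beta_1,\beta_1+\beta_2)$. In this optimal control, raise $u_2$ to $\bar u_2$ on $[T-h,T]$. The reward becomes $V+axh$ and the penalty becomes $ah^2/2$. By Lemma \ref{lem:W},
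\[
W(V+\delta)\le\frac{\delta^2}{2ax^2}\qquad\text{for }0\le\delta\le ax(T-t).
\]
Since $\hV=V$ here, \eqref{eq:rate} fails for any exponent larger than $1/2$.
\end{proof}

\begin{cor}
Under the assumptions of Theorem \ref{teo:rate}, let $V(t,x,y)>-\infty$, and let $W_\delta$ satisfy $|W_\delta(z)-W(z)|\le\delta$ for all $z$. Then
\[
0\le\sup\{z:W_\delta(z)\le\delta\}-\hV\le2\delta+C(1+|x|)\sqrt{2\delta}.
\]
\end{cor}

\begin{proof}
The set $\{W_\delta\le\delta\}$ contains $\hV$ and is contained in $\{W\le2\delta\}$. Apply \eqref{eq:rate}.
\end{proof}

\end{document}
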